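# Beyond Scaled Stationarity in O(ε⁻²) Evaluations: Dimension-Free Local Optimality for Sparsity-Penalized Problems, and Global Optimality for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Chen proved that $O(\epsilon^{-2})$ iterations suffice to find an $\epsilon$ scaled stationary point of a level bounded function $H(x)+\sum_i\varphi(|x_i|^p)$, where $0<p\le1$ and $H\ge0$ has a Lipschitz gradient. We add the assumption $\varphi'(0+)>0$, which all of their penalties satisfy, and obtain a stronger conclusion at the same order of cost. In $O(\epsilon^{-2})$ evaluations of $H$ and $\nabla H$, a branching quadratic regularization (BQR) algorithm finds an $\epsilon$ stationary point that is also $O(\epsilon^{4/(s+2)})$ optimal on a surrounding $\ell_\infty$ ball of any fixed subcritical radius. Here $s$ is an explicit sparsity bound. If $H$ is convex, the point is $O(\epsilon^{4/s})$ globally optimal. For fixed bounds on the curvature, the initial value and the level set, neither $s$ nor the constants depend on the dimension. Two lower bounds hold for randomized algorithms. For the $\ell_p$ penalty with $p<1$, the global rate is optimal whenever the bound on the initial value exceeds an explicit threshold. For concave $\varphi$, no general dimension-free guarantee is possible beyond the critical radius.

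## 1. Introduction

Complexity bounds for non-Lipschitzian optimization usually concern necessary optimality conditions, which may say little about the objective value. This paper bounds the objective value as well, for the problem

$$\min_{x\in\mathbb R^n}\ f(x):=H(x)+\sum_{i=1}^n\varphi(|x_i|^p).\tag{1.1}$$

Here $0<p\le1$, the loss $H:\mathbb R^n\to[0,\infty)$ has an $L$-Lipschitz gradient with $L>0$, and $\varphi:[0,\infty)\to[0,\infty)$ is normalized by $\varphi(0)=0$. We make two assumptions on the penalty throughout. The first is that of Bian and Chen [3].

**(A$_\varphi$)** The function $\varphi$ is nondecreasing and $C^1$, with locally Lipschitz derivative. For some $\alpha>0$, the numbers $\varphi'(t)$, $|\xi|$ and $t|\xi|$ are at most $\alpha$ whenever $t>0$ and $\xi$ is a Clarke subgradient of $\varphi'$ at $t$.

**(A$_0$)** $\varphi'(0+)>0$.

All six penalties treated in [3] satisfy (A$_0$); see Appendix A. As in [3], the level set of the starting point $x^0$ is assumed bounded. We fix $\Delta>0$, $R\ge1$ and $\kappa\in[0,L]$ such that

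$$f(x^0)\le\Delta,\qquad \{x:f(x)\le f(x^0)\}\subseteq[-R,R]^n,\qquad H+\tfrac\kappa2\|\cdot\|^2\ \text{is convex}.\tag{1.2}$$

The choice $\kappa=L$ is always valid, and $\kappa=0$ is valid for convex $H$.

Let $G_i(x)=x_i\,\partial_if(x)$ if $x_i\neq0$, and $G_i(x)=0$ otherwise. A point is $\epsilon$ scaled stationary if $\|G(x)\|_\infty\le\epsilon$. The main result of [3], Theorem 3.9, states that a smoothing quadratic regularization method reaches such a point in $O(\epsilon^{-2})$ iterations, and that its accumulation points are scaled stationary. For $p=1$, Theorem 4.4 of [3] gives $O(\epsilon^{-3})$ for Clarke stationarity. Scaled stationarity is a weak property, since $G(0)=0$ for every $H$.

Later work strengthened the necessary conditions or enlarged the problem class. The descent estimates for the proximal gradient method [1] yield unscaled stationarity in $O(\epsilon^{-2})$ steps. Under more smoothness, Bian, Chen, and Ye [4] reach scaled second order conditions in $O(\epsilon^{-3/2})$ iterations, and high-order models are analyzed in [7, 8]. For penalties composed with nonlinear maps, Wang and Chen [18] obtain $O(\epsilon^{p-4})$; see also [19]. None of these results compares the computed value with the minimum of $f$ on a neighborhood of fixed size.

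Global minimization of (1.1) is strongly NP-hard even for least squares [6]. It has been approached by mixed integer programming [14], and optimality under changes of a few coordinates is studied for $\ell_0$ problems in [2, 11]. Minimizers are known to be sparse [6, 9]. One can therefore enumerate supports, but with $s$ nonzero entries this costs a factor of order $n^s$.

We show that the factor $n^s$ can be removed up to a critical radius, and that this radius is infinite for convex losses. Write $\psi(t)=\varphi(t^p)$ and define

$$\sigma=\inf_{t>0}\Big\{\frac{\psi(t)}t+\frac{Lt}2\Big\},\qquad s=\max\Big\{1,\Big\lceil\frac{2L\Delta}{\sigma^2}\Big\rceil-1\Big\},\qquad \gamma(r)=\inf_{0<t\le r}\Big\{\frac{\psi(t)}t-\frac{\kappa t}2\Big\}.\tag{1.3}$$

By (A$_0$), we have $\sigma>0$, and $\gamma(r)>0$ for all small $r$. If $\kappa=0$, then $\gamma(r)>0$ for every $r$. For $\psi(t)=\lambda t^p$, the condition $\gamma(r)>0$ reads $r<(2\lambda/\kappa)^{1/(2-p)}$.

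The BQR algorithm needs no knowledge of $L$, $\kappa$, $R$, $r$ or $s$. Within $O(\epsilon^{-2})$ evaluations it finds a point with the following properties (Theorem 3.3).

* It is $\epsilon$ stationary in the unscaled sense. This implies the complexity orders of both theorems of [3].
* For each $r$ with $\gamma(r)>0$, its value is within $O(\epsilon^{4/(s+2)})$ of the minimum of $f$ on the $\ell_\infty$ ball of radius $r$ around it.
* If $\gamma(R)>0$, in particular if $H$ is convex, its value is within $O(\epsilon^{4/s})$ of the global minimum.

The constants depend on the data in (1.2) and (1.3), but not on $n$. The first property is essentially the known proximal gradient bound. The other two are our contribution, and we know of no earlier dimension-free bounds of this kind. They need no restricted isometry, incoherence or growth condition. The rates are slow when $s$ is large, but for convex losses and the $\ell_p$ penalty with $p<1$ the global rate is optimal whenever $\Delta>\sigma^2/(2L)$ (Theorem 4.2). If $\gamma(r)<0$, then for large $\Delta$ a constant accuracy already requires $n^{\Omega(s)}$ evaluations (Theorem 4.3).

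Several ingredients are borrowed. Selecting coordinates by the size of the gradient is the basis of greedy methods [16], and multipath matching pursuit [12] branches over several such coordinates. We analyze the branching as a bounded search tree [10], and share the budget among unknown parameters as in universal search [13]. The second order accuracy of grid search is used in [5, 17]. Lower bounds by hidden perturbations go back to Nemirovski and Yudin [15].

Section 2 shows that minimizers can be replaced by sparse grid points. Section 3 presents the algorithm and its complexity, and section 4 proves the lower bounds.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries of $x$, and $e_i$ for the $i$th unit vector. Put $P(x)=\sum_i\psi(|x_i|)$. A *call* is one evaluation of $(H,\nabla H)$. The penalty is known to the algorithm.

## 2. Sparse grid approximation

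We measure optimality as follows.

**Definition 2.1.** For $r>0$, let

$$D_r(x)=\{y:\ |y_i|\le|x_i|+r\ \text{ for all }i\},\qquad \omega_r(x)=f(x)-\min_{y\in D_r(x)}f(y).$$

The set $D_r(x)$ contains the $\ell_\infty$ balls of radius $r$ around $x$ and around $0$. In particular, $\omega_R(x)=f(x)-\min f$.

Since $0\le H(x-\nabla H(x)/L)\le H(x)-\|\nabla H(x)\|^2/(2L)$, we have

$$\|\nabla H(x)\|^2\le2LH(x)\qquad\forall x\in\mathbb R^n.\tag{2.1}$$

The next lemma is a sparsity bound in the spirit of [6, 9]. It charges each nonzero entry to both the penalty and the loss. This covers $p=1$ and gives the constant needed for the exact exponent.

**Lemma 2.2.** *If $f(y-y_ie_i)\ge f(y)$ for all $i$, then $\sigma^2\|y\|_0\le2Lf(y)$. If also $f(y)<\Delta$, then $\|y\|_0\le s$.*

*Proof.* Let $t=|y_i|>0$ and $g=|\partial_iH(y)|$. The hypothesis and the Lipschitz continuity of $\nabla H$ give $\psi(t)\le gt+Lt^2/2$. By (1.3), $\psi(t)\ge\sigma t-Lt^2/2$. Hence $g\ge\sigma-Lt$. If $t\le\sigma/L$, then

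$$\psi(t)+\frac{g^2}{2L}\ge\sigma t-\frac{Lt^2}2+\frac{(\sigma-Lt)^2}{2L}=\frac{\sigma^2}{2L}.$$

If $t>\sigma/L$, the same lower bound follows from $\psi(t)\ge\psi(\sigma/L)\ge\sigma^2/(2L)$. Summing over the support of $y$ and using (2.1) proves the first claim. The second follows from the definition of $s$. ∎

Although $f$ may fail to be Lipschitz, rounding to a grid costs only a second order error.

**Proposition 2.3.** *There is $\nu\ge0$, depending only on $\varphi$ and $p$, such that $\psi(t)-\nu t^2/2$ is concave on $[0,\infty)$. For every $y\in\mathbb R^n$ and $h>0$, there is a vector $v$ with $v_i\in\{h\lfloor y_i/h\rfloor,\,h\lceil y_i/h\rceil\}$ for all $i$ and*

$$f(v)\le f(y)+\tfrac18(L+\nu)\|y\|_0\,h^2.$$

*Proof.* See Appendix B. ∎

## 3. Branching quadratic regularization algorithm

The algorithm alternates quadratic regularization steps with searches over sparse grid points. A search interrupts the descent only if it reduces $f$ by at least $\epsilon^2$ per call in its budget. This rule preserves the bound $O(\epsilon^{-2})$.

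### 3.1. Proposed algorithm

Let $I_b(w)$ be the set of indices of the $b$ entries of $w$ that are largest in absolute value. Ties are broken by index, and all indices are taken if $b\ge n$.

For a point $x$ and positive integers $d,b,m$, define a tree $\mathcal T(x;d,b,m)$ with root $0\in\mathbb R^n$. A node $u$ of depth less than $d$ has the children $u+te_i$, where

$$u_i=0,\qquad i\in I_b(x)\cup I_b(\nabla H(u)),\qquad t\in\{\pm b/m,\pm2b/m,\dots,\pm b\}.\tag{3.1}$$

Each node has at most $4bm$ children, so the tree can be built with at most $2(4bm)^d$ calls.

Given a budget $N\ge1$, the procedure $\mathrm{Search}(x,N)$ builds this tree for every pair $(d,b)$ for which

$$m=\Big\lfloor\frac1{4b}\Big(\frac{N}{2d(d+1)b(b+1)}\Big)^{1/d}\Big\rfloor\tag{3.2}$$

is positive. It returns a point of least value among $x$ and all the nodes. Since $\sum_{d,b\ge1}[d(d+1)b(b+1)]^{-1}=1$, it uses at most $N$ calls.

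> **BQR Algorithm.**
>
> **Step 0: Initialization.** Set $x=x^0$, $\beta=1$ and $j=0$. Write $\epsilon_j=2^{-j}$.
>
> **Step 1: Quadratic regularization.** Compute
> $$y\in\arg\min_w\{\langle\nabla H(x),w-x\rangle+\beta\|w-x\|^2+P(w)\},$$
> $$\xi=\nabla H(y)-\nabla H(x)-2\beta(y-x).$$
> If $f(y)>f(x)-\|\xi\|^2/(18\beta)$, double $\beta$ and repeat Step 1. Otherwise set $x=y$, and repeat Step 1 if $\|\xi\|>\epsilon_j$.
>
> **Step 2: Branching.** For $N=1,2,4,8,\dots,4^j$ in turn, compute $u=\mathrm{Search}(x,N)$. As soon as $f(u)\le f(x)-N\epsilon_j^2$, set $x=u$ and go to Step 1. If this never happens, go to Step 3.
>
> **Step 3: Output.** Record $z^j=x$. Replace $x$ by the point $u$ found with $N=4^j$, increase $j$ by one, and go to Step 1.

The value $f(x)$ never increases. The subproblem in Step 1 splits into $n$ univariate problems involving only the known penalty, which we assume are solved exactly. Remark 3.4 gives a closed-form alternative. Each tree node needs $O(n)$ operations besides its call.

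### 3.2. Theoretical results

We first count the calls. Put $\bar\beta=\max\{1,2L\}$.

**Lemma 3.1.** *The point $z^j$ is recorded after at most*

$$(18\bar\beta\Delta+3)\,\epsilon_j^{-2}+\log_2\bar\beta+1\tag{3.3}$$

*calls, and $f$ has a Fréchet subgradient of norm at most $\epsilon_j$ at $z^j$.*

*Proof.* Suppose $\beta\ge L$. Comparing $y$ with $x$ in the subproblem gives $f(y)\le f(x)-\frac\beta2\|y-x\|^2$. Also $\|\xi\|\le3\beta\|y-x\|$, so the trial is accepted. Thus $\beta\le\bar\beta$ throughout, and at most $\log_2\bar\beta$ trials are rejected.

Consider a stage $l\le j$. An accepted trial with $\|\xi\|>\epsilon_l$ costs one call and reduces $f$ by at least $\epsilon_j^2/(18\bar\beta)$.

Every other accepted trial is followed by Step 2. If that step ends with budget $N$, the trial and the searches together cost at most $2N$ calls. If it returns directly to Step 1, then $f$ has decreased by at least $N\epsilon_j^2$.

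The total decrease is at most $\Delta$. Hence the trials with $\|\xi\|>\epsilon_l$ and the successful executions of Step 2 cost at most $18\bar\beta\Delta\epsilon_j^{-2}$ calls in all. Each stage has one unsuccessful execution of Step 2, and these cost at most $\sum_{l\le j}2\cdot4^l\le3\epsilon_j^{-2}$ calls. Adding the call at $x^0$ gives (3.3).

Optimality of $y$ shows that $-\nabla H(x)-2\beta(y-x)$ is a Fréchet subgradient of $P$ at $y$. Therefore $\xi$ is a Fréchet subgradient of $f$ at $y$. The point $z^j$ is such a $y$ with $\|\xi\|\le\epsilon_j$. ∎

The next lemma is the main step. A path in the tree that follows a sparse target can stop only when the gradient is small on every missing coordinate. If $\gamma(r)>0$, adding those coordinates could not have lowered $f$.

**Lemma 3.2.** *Let $\gamma(r)>0$. There is $C\ge\Delta$, depending only on $\varphi,p,L,\kappa,\Delta,R,r$, such that for all $N\ge1$ and all $x$ with $f(x)\le f(x^0)$,*

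$$f(\mathrm{Search}(x,N))\le\min_{y\in D_r(x)}f(y)+CN^{-2/s}.\tag{3.4}$$

*Proof.* By continuity, there is $\eta\in(0,1]$ with $\bar\gamma:=\gamma(r+2\eta)>0$. Define

$$\Gamma=\sqrt{2L\Delta}+LR\sqrt s,\qquad b=\Big\lceil\max\Big\{R,\ \frac{\Delta}{\psi(\eta)},\ \frac{\Gamma^2}{\bar\gamma^2}\Big\}\Big\rceil,$$

$$c_1=8b^2\big(2s(s+1)b(b+1)\big)^{1/s},\qquad C=c_1^2\max\Big\{\frac{(L+\nu)s}8,\ \frac\Delta{\eta^2}\Big\}.$$

If $c_1N^{-1/s}>\eta$, then $CN^{-2/s}\ge\Delta$ and (3.4) is trivial. Otherwise, the number inside the floor in (3.2) for the pair $(s,b)$ equals $2bN^{1/s}/c_1\ge2$. The procedure therefore builds $\mathcal T(x;s,b,m)$ with mesh

$$h=b/m\le c_1N^{-1/s}\le\eta.$$

Let $y$ minimize $f$ on the compact set $D_r(x)$. We may assume $f(y)<f(x)$, so $f(y)<\Delta$ and $\|y\|_\infty\le R\le b$. Setting an entry of $y$ to zero keeps it in $D_r(x)$. Hence $\|y\|_0\le s$ by Lemma 2.2.

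Let $v$ be the rounding of $y$ given by Proposition 2.3. Its support lies in that of $y$, its nonzero entries are among the values of $t$ in (3.1), and

$$f(v)\le f(y)+CN^{-2/s}.\tag{3.5}$$

Start at $u=0$. While some $i\in I_b(x)\cup I_b(\nabla H(u))$ satisfies $u_i=0\ne v_i$, move to the child $u+v_ie_i$. There are at most $s$ moves, so the process stops at a node $u$ of the tree. Put $w=v-u$. The supports of $u$ and $w$ are disjoint, and every $i$ with $w_i\ne0$ lies outside both $I_b(x)$ and $I_b(\nabla H(u))$. Fix such an $i$.

Since $i\notin I_b(x)$, we have $(b+1)\psi(|x_i|)\le P(x)\le\Delta$. Thus $\psi(|x_i|)<\psi(\eta)$, so $|x_i|<\eta$ and

$$|w_i|\le|y_i|+h\le|x_i|+r+h\le r+2\eta.\tag{3.6}$$

The vector $u-y$ has at most $s$ nonzero entries, each of size at most $\max\{h,R\}=R$. By (2.1),

$$\|\nabla H(u)\|\le\|\nabla H(y)\|+L\|u-y\|\le\Gamma.$$

Since $i\notin I_b(\nabla H(u))$, it follows that

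$$|\partial_iH(u)|\le\Gamma/\sqrt b\le\bar\gamma.\tag{3.7}$$

Using the convexity in (1.2), the disjointness of the supports, (3.6) and (3.7), we obtain

$$\begin{aligned}f(v)-f(u)&\ge\langle\nabla H(u),w\rangle-\frac\kappa2\|w\|^2+P(w)\\&\ge\sum_{i:\,w_i\ne0}|w_i|\Big(\frac{\psi(|w_i|)}{|w_i|}-\frac{\kappa|w_i|}2-\bar\gamma\Big)\ \ge\ 0.\end{aligned}\tag{3.8}$$

Together with (3.5), this proves (3.4). ∎

**Theorem 3.3.** *Assume (A$_\varphi$), (A$_0$) and (1.2), with $0<p\le1$. For every $j\ge0$, the BQR algorithm produces $z^j$ within the $O(\epsilon_j^{-2})$ calls stated in (3.3), and $f(z^j)\le f(x^0)$. Moreover, the following hold.*

(i) *There is a Fréchet subgradient $\xi$ of $f$ at $z^j$ with $\|\xi\|\le\epsilon_j$. Consequently $\|G(z^j)\|_\infty\le R\epsilon_j$, and for $p=1$ the point $z^j$ is $\epsilon_j$ Clarke stationary.*

(ii) *For every $r$ with $\gamma(r)>0$,*

$$\omega_r(z^j)\le(C+2)\,\epsilon_j^{4/(s+2)},$$

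*where $C$ is the constant of Lemma 3.2, which is independent of $n$. Every accumulation point $\bar z$ of $\{z^j\}$ minimizes $f$ on $\{y:\|y-\bar z\|_\infty\le r\}$.*

(iii) *If $\gamma(R)>0$, in particular if $H$ is convex and $\kappa=0$, then with $C$ taken for $r=R$,*

$$f(z^j)-\min f\le16C\,\epsilon_j^{4/s}.$$

*Thus a point within $\delta$ of the global minimum is found in $O(\delta^{-s/2})$ calls, uniformly in $n$, and every accumulation point is a global minimizer.*

*Proof.* The count and the subgradient come from Lemma 3.1. We have $G_i(z^j)=z^j_i\xi_i$ for all $i$. For $p=1$, the function $f$ is locally Lipschitz, so Fréchet subgradients are Clarke subgradients. This proves (i).

When $z^j$ is recorded, every search from $z^j$ has failed the test in Step 2. By Lemma 3.2,

$$\omega_r(z^j)\le N\epsilon_j^2+CN^{-2/s}\qquad\text{for }N=1,2,4,\dots,4^j.$$

Take the least power of two $N$ with $N\ge\epsilon_j^{-2s/(s+2)}$. It is at most $4^j$ and gives the bound in (ii).

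If $\|y-\bar z\|_\infty<r$, then $y\in D_r(z^j)$ for all large $j$ along a subsequence converging to $\bar z$. Hence $f(\bar z)\le f(y)$. Continuity extends this to the closed ball.

For (iii), note that $D_R(x)$ contains all global minimizers. For $j\ge1$, stage $j$ starts from $\mathrm{Search}(z^{j-1},4^{j-1})$. Therefore

$$f(z^j)-\min f\le C\,4^{-2(j-1)/s}\le16C\epsilon_j^{4/s}.$$

For $j=0$, use $C\ge\Delta$. The remaining claims follow from (3.3) and continuity. ∎

**Remark 3.4.** If scaled stationarity suffices in (i), every step can be given in closed form. Replace Step 1 by the following loop. While $\|G(x)\|_\infty>\epsilon_j$, choose $i$ maximizing $|G_i(x)|$ and try multiplying $x_i$ by $1-(\epsilon_j/\beta)\operatorname{sign}G_i(x)$. Accept the trial if $f$ decreases by at least $\epsilon_j^2/(2\beta)$, and otherwise double $\beta$.

The factor is nonnegative, so by the concavity in Proposition 2.3 the change in $f$ is at most

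$$-\frac{\epsilon_j^2}\beta+\frac{(L+\nu)R^2\epsilon_j^2}{2\beta^2}.$$

Thus all trials are accepted once $\beta\ge(L+\nu)R^2$. The count (3.3) then holds with $\bar\beta=\max\{1,2(L+\nu)R^2\}$, and $\|G(z^j)\|_\infty\le\epsilon_j$. Parts (ii) and (iii) are unchanged.

The same trees also locate the support of an exact minimizer.

**Corollary 3.5.** *Suppose $\gamma(R)>0$, the constants $L,\kappa,\Delta,R$ are known, and $x^0$ is not a global minimizer. Then a number of calls bounded independently of $n$ produces a list of index sets, each of size at most $s$, one of which is the support of a global minimizer. The length of the list is also bounded independently of $n$.*

*Proof.* Let $\Gamma$ be as in Lemma 3.2. Choose integers $b\ge\max\{R,4\Gamma^2/\gamma(R)^2\}$ and $m$ such that $h=b/m\le\min\{1,\gamma(R)/(2L\sqrt s)\}$. List the supports of the nodes of $\mathcal T(0;s,b,m)$.

Let $y$ be a global minimizer, so $\|y\|_0\le s$. Round its nonzero entries away from zero to the grid, and follow the resulting vector through the tree as in Lemma 3.2. Let $u$ be the final node, and let $y'$ agree with $y$ on the support of $u$ and vanish elsewhere.

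If $y_i\ne y_i'$, then $|\partial_iH(y')|\le\Gamma/\sqrt b+L\sqrt s\,h\le\gamma(R)$. The estimate (3.8), applied to $y$ and $y'$ with $\gamma(R)$ in place of $\bar\gamma$, gives $f(y')\le f(y)$. So $y'$ is a global minimizer whose support is on the list. ∎

For a least squares loss, $s+1$ further calls per index set determine $H$ on the corresponding subspace. The problem then reduces exactly to a bounded number of explicit problems in at most $s$ variables. This is consistent with NP-hardness, because the bound is exponential in $s$.

## 4. Lower complexity bounds

An algorithm may now be randomized, may know all the constants, and may query arbitrary points. It has a fixed budget of calls and must succeed with probability at least $2/3$ on each problem in the class. Both lower bounds use the following standard fact.

**Proposition 4.1.** *Let $\iota$ be a random index from a finite set. Suppose $H_\iota$ agrees with a fixed function $H_0$ outside a closed set $U_\iota$, and $\Pr(x\in U_\iota)\le\pi$ for every $x$. An algorithm that, for every $\iota$, returns a point of $U_\iota$ with probability at least $2/3$ when run on $H_\iota$ needs at least $2/(3\pi)-1$ calls.*

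*Proof.* See Appendix B. ∎

### 4.1. Optimality of the exponent

If both the loss and the penalty are convex, then so is (1.1). A lower bound for convex losses therefore needs some strict concavity of the penalty. We use the following condition, with derivatives at $\tau$ taken from the right.

**(B)** For some $\tau\ge0$, the function $\psi(t)+Lt^2/2-\sigma t$ is convex on $[\tau,\infty)$ and vanishes at $\tau$ together with its derivative. Moreover, $\psi$ is $C^2$ on a right neighborhood of $\tau$, and $-L<\psi''(\tau)<0$.

Condition (B) holds for $\psi(t)=\lambda t^p$ with any $p\in(0,1)$ and $\lambda,L>0$. Appendix A verifies this and gives examples with $p=1$.

**Theorem 4.2.** *Assume (B) and $\Delta>\sigma^2/(2L)$. There are $R\ge1$ and $c>0$ such that, for all small $\delta>0$, finding $x$ with $f(x)\le\min f+\delta$ requires at least $c\,\delta^{-s/2}$ calls on the class of problems (1.1) satisfying (1.2) with $\kappa=0$. Hence the complexity on this class is $\Theta(\delta^{-s/2})$.*

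*Proof.* The assumption on $\Delta$ gives $s\sigma^2/(2L)<\Delta$. Choose $\zeta>0$ such that $\ell:=\sigma^2/(2L)+2\zeta$ satisfies $s\ell\le\Delta$. For $\tau_1>\tau$, define

$$q(t)=\begin{cases}\ell-\sigma t+\frac L2t^2,&t\le\tau,\\ \ell-\psi(t),&\tau\le t\le\tau_1,\\ \ell-\psi(\tau_1)-\psi'(\tau_1)(t-\tau_1)+\frac L2(t-\tau_1)^2,&t\ge\tau_1.\end{cases}$$

By (B), $q$ is continuously differentiable. We have

$$q(t)+\psi(|t|)\ge\ell\quad\forall t\in\mathbb R,\qquad\text{with equality on }[\tau,\tau_1].\tag{4.1}$$

Indeed, this is clear for $t\le0$, follows from (1.3) on $[0,\tau]$, and follows from the convexity in (B) for $t\ge\tau_1$.

The first piece of $q$ is at least $2\zeta$. The other two are at least $\ell-\psi(\tau_1)-\psi'(\tau_1)^2/(2L)$, which tends to $2\zeta$ as $\tau_1\downarrow\tau$. We can therefore fix $\tau_1$ and $\mu>0$ such that $q\ge\zeta$ on $\mathbb R$ and $\mu\le q''\le L-\mu$ on $(\tau,\tau_1)$.

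Take $n=s$, $x^0=0$ and $H_0(x)=\sum_iq(x_i)$. Let $\chi\ge0$ be a smooth function, compactly supported in the open unit ball, with $\|\nabla^2\chi\|\le1$ and $\chi(0)=\max\chi>0$. For $2\delta\le\zeta$, define $\rho>0$ by $\mu\rho^2\chi(0)=2\delta$.

The cube $(\tau,\tau_1)^s$ contains $M=\lfloor(\tau_1-\tau)/(2\rho)\rfloor^s$ disjoint open balls of radius $\rho$. Denote their centers by $a^\iota$, and set

$$H_\iota(x)=H_0(x)-\mu\rho^2\chi\big((x-a^\iota)/\rho\big).$$

Each $H_\iota$ is nonnegative and convex, with an $L$-Lipschitz gradient. The corresponding objective satisfies $f(0)=s\ell\le\Delta$. Since $q$ is coercive, its initial level set lies in a cube $[-R,R]^s$ independent of $\delta$ and $\iota$.

Let $U_\iota$ be the support of $H_\iota-H_0$. By (4.1), $f\ge s\ell$ outside $U_\iota$, whereas $f(a^\iota)=s\ell-2\delta$. A successful output must therefore lie in $U_\iota$. Proposition 4.1, with $\iota$ uniform and $\pi=1/M$, gives the lower bound because $M=\Theta(\delta^{-s/2})$. The upper bound is Theorem 3.3(iii). ∎

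### 4.2. Optimality of the radius

If $\varphi$ is concave and $\kappa>0$, then $\gamma(r)=\psi(r)/r-\kappa r/2$ is strictly decreasing and has a single zero $r_*$. Theorem 3.3(ii) covers every $r<r_*$, and the next theorem covers every $r>r_*$.

**Theorem 4.3.** *Suppose $\gamma(r)<0$. There are positive constants $\Delta_0,\delta_0,c$, depending only on $\psi,\kappa,r$, with the following property. For integers $n\ge k\ge1$, consider the problems in dimension $n$ that satisfy (1.2) with $\Delta=k\Delta_0$ and $R=\max\{1,4r\sqrt k\}$. On this class, finding $x$ with $f(x)\le f(x^0)$ and $\omega_r(x)\le\delta_0$ requires at least*

$$\frac23\Big(\frac{cn}{k^2}\Big)^{\lceil ck\rceil}-1$$

*calls.*

*Proof.* Choose $0<\rho<t\le r$ with $\psi(t)<\kappa\rho^2/2$, and put

$$a=t+\rho,\qquad \Delta_0=\kappa\rho^2,\qquad 2\delta_0=\frac{\kappa\rho^2}2-\psi(t),\qquad c=\frac14\Big(1-\frac{4\rho^2}{a^2}\Big)>0.$$

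With $\rho_k=\rho\sqrt k$, define

$$g(u)=\begin{cases}\frac\kappa2u^2,&0\le u\le\rho_k,\\ \Delta-\frac\kappa2(2\rho_k-u)^2,&\rho_k\le u\le2\rho_k,\\ \Delta,&u\ge2\rho_k.\end{cases}$$

For a $k$-element index set $S$ with indicator vector $\mathbf 1_S$, let $H_S(x)=g(\|x-a\mathbf 1_S\|)$. The function $g$ is $C^1$, and both $g'(u)/u$ and, where it exists, $g''(u)$ lie in $[-\kappa,\kappa]$. Thus $H_S\ge0$ has a $\kappa$-Lipschitz gradient. It equals the constant $H_0=\Delta$ outside the ball

$$U_S=\{x:\|x-a\mathbf 1_S\|\le2\rho_k\}.$$

Take $x^0=0$. Since $a>2\rho$, we have $0\notin U_S$ and $f(0)=\Delta$. Every other point outside $U_S$ has a larger value. Hence the initial level set lies in $U_S\cup\{0\}\subseteq[-R,R]^n$. Furthermore,

$$\omega_r(0)\ge f(0)-f(t\mathbf 1_S)=2k\delta_0>\delta_0.$$

A successful output must therefore belong to $U_S$.

Let $S$ be uniformly random, and fix $x\neq0$. If $x\in U_S$, expanding the square gives

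$$\langle x,\mathbf 1_S\rangle\ge\frac{\|x\|^2+(a^2-4\rho^2)k}{2a}\ge2\sqrt{ck}\,\|x\|.$$

The set $J=\{i:x_i>\sqrt{c/k}\,\|x\|\}$ has at most $k/c$ elements, and

$$\langle x,\mathbf 1_S\rangle\le\big(\sqrt{ck}+\sqrt{|S\cap J|}\big)\|x\|.$$

So $x\in U_S$ implies $|S\cap J|\ge l:=\lceil ck\rceil$. A fixed set of $l$ indices is contained in $S$ with probability at most $(k/n)^l$. A union bound over the $l$-element subsets of $J$ gives $\Pr(x\in U_S)\le(k^2/(cn))^l$. Proposition 4.1 completes the proof. ∎

For fixed $\psi,L,\kappa,r$, we have $s=\Theta(k)$ in this theorem. Beyond the critical radius, the power of $n$ required by support enumeration is therefore optimal up to a constant factor in the exponent.

## 5. Conclusions

For penalties with $\varphi'(0+)>0$, the $O(\epsilon^{-2})$ budget of [3] yields approximate optimality on a ball of fixed radius in addition to stationarity. For convex losses it yields approximate global optimality. Both rates are independent of the dimension when the problem constants are fixed. Under the hypotheses of Theorem 4.2, the global complexity is exactly $\Theta(\delta^{-s/2})$.

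We have not settled the boundary case $\gamma(r)=0$. We also do not know whether the local bound of Theorem 3.3(ii), which amounts to $O(\delta^{-1-s/2})$ calls for accuracy $\delta$, is optimal for nonconvex losses.

## Appendix A. Penalty functions and assumptions (A$_0$) and (B)

Assumption (A$_\varphi$) is verified in [3, Appendix A] for the penalties below. Here $\lambda,a>0$, with $a>2$ for SCAD and $a>1$ for MCP. All six are concave, and the third column verifies (A$_0$).

| Penalty | $\varphi(t)$ | $\varphi'(0+)$ | $-\varphi''(0+)$ |
|---|---|---|---|
| soft thresholding | $\lambda t$ | $\lambda$ | $0$ |
| logistic | $\lambda\log(1+at)$ | $\lambda a$ | $\lambda a^2$ |
| fraction | $\lambda at/(1+at)$ | $\lambda a$ | $2\lambda a^2$ |
| hard thresholding | $\lambda^2-(\lambda-t)_+^2$ | $2\lambda$ | $2$ |
| SCAD | $\int_0^t\min\{\lambda,(a\lambda-u)_+/(a-1)\}\,du$ | $\lambda$ | $0$ |
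| MCP | $\int_0^t(\lambda-u/a)_+\,du$ | $\lambda$ | $1/a$ |

(1) Let $\psi(t)=\lambda t^p$ with $p<1$. The infimum defining $\sigma$ is attained at $\tau$, where

$$\tau=\Big(\frac{2\lambda(1-p)}L\Big)^{1/(2-p)},\qquad \sigma=\frac{2-p}{2(1-p)}\,L\tau.$$

The nonnegative function $\psi(t)+Lt^2/2-\sigma t$ vanishes at $\tau>0$, and hence so does its derivative. Since $\psi''$ is increasing and $\psi''(\tau)=-pL/2$, condition (B) holds.

(2) Let $p=1$, and let $\varphi$ be the logistic, fraction, hard thresholding or MCP penalty. Then $\varphi''\ge\varphi''(0+)$ almost everywhere, and $\varphi''(0+)<0$. If $L>-\varphi''(0+)$, the function $\varphi(t)+Lt^2/2$ is convex and $\sigma=\varphi'(0+)$. Thus (B) holds with $\tau=0$.

## Appendix B. Proofs of propositions

*Proof of Proposition 2.3.* Put $\lambda_0=\varphi'(0+)$. By (A$_\varphi$), $\varphi'$ is $\alpha$-Lipschitz, so $\varphi'(u)\ge\lambda_0-\alpha u$. The function $\psi'$ is locally Lipschitz on $(0,\infty)$, and almost everywhere

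$$\psi''(t)=pt^{p-2}\big(pt^p\varphi''(t^p)-(1-p)\varphi'(t^p)\big)\le pt^{p-2}\big(\alpha t^p-(1-p)\lambda_0\big).$$

For $p=1$, the right side equals $\alpha$. For $p<1$, it is continuous, negative near $0$, and tends to $0$ at infinity. In both cases it is bounded above by some $\nu\ge0$. This proves concavity on $(0,\infty)$, and continuity extends it to $0$.

Round each $y_i$ at random to one of the two stated values, obtaining $V_i$ with $\mathbb EV_i=y_i$. Then $\operatorname{Var}V_i\le h^2/4$, and $V_i=0$ if $y_i=0$.

Since $0$ is a grid point, $V_i$ and $y_i$ never have opposite signs. Thus $|V_i|$ has mean $|y_i|$ and the same variance as $V_i$. Jensen's inequality gives

$$\mathbb E\,\psi(|V_i|)\le\psi(|y_i|)+\frac\nu2\operatorname{Var}V_i.$$

The Lipschitz continuity of $\nabla H$ gives $\mathbb EH(V)\le H(y)+\frac L2\sum_i\operatorname{Var}V_i$. Adding these bounds shows that some realization $v$ of $V$ has the required value. ∎

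*Proof of Proposition 4.1.* Suppose the algorithm uses at most $K$ calls. Fix its random choices and run it on $H_0$, stopping it if it attempts a further call. This determines at most $K$ query points and one output, all independent of $\iota$.

With probability at least $1-(K+1)\pi$, none of these points lies in $U_\iota$. In that event the run on $H_\iota$ receives the same values and gradients, so it does not return a point of $U_\iota$. Averaging over the random choices gives $2/3\le(K+1)\pi$. ∎
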